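\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\T{{\sf T}}
\def\su{{\sf u}}
\def\sh{{\sf h}}
\def\sG{{\sf G}}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\def\PCA{{\rm PCA}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{PCA Initialization for Approximate Message Passing\\ with Arbitrary Noise Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a rank-$1$ signal from a noisy matrix by Approximate Message Passing (AMP) started from the principal eigenvector. Mondelli and Venkataramanan proved a state evolution for this method when the noise is rotationally invariant and has non-negative free cumulants. We remove both hypotheses, and impose no condition on the eigenvectors in their place. The noise may be any deterministic matrix of bounded norm, while the signal has centered i.i.d.\ entries and any strength above the spectral threshold. In this generality the memory coefficients of AMP have to be matrices. We compute them from the data by thresholding the entries of certain matrix products, and prove that the coordinates of the iterates again behave as signal plus Gaussian noise, uniformly over the eigenvectors of the noise. For rotationally invariant noise the coefficients are scalars, and the earlier theorem follows without its sign condition. The proof splits each matrix into a nearly sparse part, which the memory terms cancel, and a part with small entries, which is analyzed by Gaussian integration by parts.
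\end{abstract}

\section{Introduction}

Let $u^*\in\R^n$ be an unknown vector, observed through the symmetric matrix
\begin{equation}\label{eq:square}
X=\frac{\alpha}{n}u^*u^{*\T}+W\in\R^{n\times n},
\end{equation}
where $W$ is noise and $\alpha>0$ is the signal strength. The rectangular version of the problem has two unknown vectors:
\begin{equation}\label{eq:rect}
X=\frac{\alpha}{m}u^*v^{*\T}+W\in\R^{m\times n}.
\end{equation}
Once $\alpha$ exceeds a spectral threshold, Principal Component Analysis (PCA) returns a vector correlated with the signal \cite{BGN11,BGN12}. Approximate Message Passing (AMP) can refine this vector by using the law of the entries of $u^*$. It starts from the PCA estimate $u^1$ and computes
\begin{equation}\label{eq:scalarAMP}
f^t=Xu^t-\sum_{s=1}^t{\sf b}_{ts}u^s,\qquad u^{t+1}=\su_{t+1}(f^t),
\end{equation}
with denoisers $\su_t$ that act entrywise. The memory coefficients ${\sf b}_{ts}$ are chosen so that $f^t$ looks like a multiple of $u^*$ plus Gaussian noise. The recursion for the parameters of this law is called \emph{state evolution}.

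Mondelli and Venkataramanan \cite[Theorem 1]{MV21} found these coefficients, and proved state evolution, under two hypotheses on the noise. The eigenvectors of $W$ must be Haar distributed, and the free cumulants of order at least two of its limiting spectrum must be non-negative. They conjectured that the second hypothesis is unnecessary. The first is the more serious one: it excludes unequal noise levels across coordinates, correlations between neighboring coordinates, and structured interference. Their conclusion can fail in such cases, even if all entries of $W$ are $O(n^{-1/2})$; see Section \ref{sec:ex}.

\paragraph{Main contribution.} We give a PCA-initialized AMP whose state evolution holds for \emph{every} choice of the eigenvectors of $W$, for any bounded spectrum, and for all $\alpha$ above the spectral threshold (Theorem \ref{thm:square}). The noise is deterministic, and the only randomness comes from the i.i.d.\ signal. The scalars ${\sf b}_{ts}$ become nearly sparse matrices, which are computed from $X$ and the prior without a model for the noise. Theorem \ref{thm:rect} is the rectangular version. For Haar eigenvectors the matrices are multiples of the identity, and we obtain \cite[Theorem 1]{MV21} with no condition on the cumulants (Corollary \ref{cor:scalar}).

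\paragraph{Related work.} Spectral initialization was analyzed for Gaussian noise in \cite{MoV21} and for Wigner noise in \cite{CL21}. For rotationally invariant noise, Zhong, Wang and Fan \cite{ZWF21} build on \cite{Fan22} to allow several spikes and cumulants of either sign, provided that the signal is strong enough. Orthogonal AMP for the same noise model is studied in \cite{DLM24}, and with spectral initialization in \cite{CLM25}.

Rotational invariance is relaxed in \cite{DLS22,DSL22,WZF22} to invariance under random signs or signed permutations, together with bounds of order $n^{-1/2+\eps}$ on the entries of matrix products. An extension to spectral initialization is indicated in \cite[Remark 2.10]{WZF22}. A coordinate-dependent state evolution for Gaussian matrices with a variance profile is proved in \cite{BHX23}. The closest work beyond invariant models is by Gorini, Jones, Kunisky and Pesenti \cite{GJKP26}. They analyze polynomial iterations on deterministic delocalized matrices, and construct an AMP with diagonal memory terms for matrices with the ``strong cactus property''. Each of these results constrains the eigenvectors, through either a random model or a structural hypothesis. Theorem \ref{thm:square} does not.

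Several ideas in the proof are borrowed. The resolvent formula for the principal eigenvector is from \cite{BGN11}. Divergence-free iterations are from \cite{MP17}, and reductions to them appear in \cite{DSL22,DLM24}. Liu and Ma \cite{LM24} derive the memory coefficients of rotationally invariant AMP from such a reduction, by requiring certain traces to vanish; we follow their scheme with a different requirement. Our Gaussian approximation uses Stein kernels as in \cite{Cha09,NP09}, and Stein's method was applied to AMP with Gaussian matrices in \cite{GSS23}. Lemma \ref{lem:local} is a decomposition into structured and pseudorandom parts, in the spirit of \cite{Tao07}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.} Vectors and matrices are sequences indexed by $n$, and finitely many $n$ may be discarded. For an $n\times n$ matrix $A$, we write $\|A\|$ for the operator norm and call $A$ \emph{bounded} if $\sup_n\|A\|<\infty$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Set
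\[
|A|_q=\Big(\frac1n\sum_{i,j}|A_{ij}|^q\Big)^{1/q},\qquad \langle A,B\rangle=\frac1n\tr(A^\T B),\qquad |y|_2=\Big(\frac1n\sum_i\|y_i\|^2\Big)^{1/2},
\]
where $y$ is an array of $n$ rows of fixed length. With $\circ$ the entrywise product, we have $|A|_4\le\|A\|$, $|A|_4^2\le\|A\||A|_2$ and $|A\circ B|_2\le|A|_4|B|_4$.

A matrix or array $a$ is \emph{null} if $|a|_2\to0$. For a family with a further parameter $\eps$, which tends to $0$ along a sequence, $a^\eps\approx a$ means $\lim_{\eps}\limsup_n|a^\eps-a|_2=0$. An array $y$ is \emph{uniformly square integrable} (u.s.i.) if $\lim_{\ell\to\infty}\limsup_n n^{-1}\sum_i(\|y_i\|-\ell)_+^2=0$.

\paragraph{Flat and local matrices.} A bounded matrix $A$ is
\begin{itemize}
\item \emph{flat} if $|A|_4\to0$;
\item \emph{sparse} if its rows and columns have a bounded number of non-zero entries;
\item \emph{local} if $A^\eps\approx A$ for some family of sparse matrices $A^\eps$.
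\end{itemize}
If $A=S+F$ with $S$ local and $F$ flat, we call $\cS(A)=S$ the \emph{local part} of $A$. By Lemma \ref{lem:local}, it is unique up to a null matrix, and \emph{every} bounded matrix has a local part along a subsequence. It can be chosen with $\|\cS(A)\|\le\|A\|$ and, if $A$ is symmetric, to be symmetric with spectrum in $[\lambda_n(A),\lambda_1(A)]$. We make this choice unless stated otherwise. The local part is approximated, for small $\tau$, by the entrywise soft thresholding $\eta_\tau(A)$, where $\eta_\tau(a)={\rm sign}(a)(|a|-\tau)_+$.

\paragraph{Rank-$1$ estimation -- Symmetric square matrices.} In \eqref{eq:square}, $W$ is deterministic, symmetric and bounded. Its empirical spectral law converges to the law of a variable $\Lambda$, and we put $b=\limsup_n\lambda_1(W)$. The entries of $u^*$ are i.i.d.\ copies of $U_*$, with $\E U_*=0$ and $\E U_*^2=1$. We also assume $|u^*|_2\to1$ almost surely, which is automatic if the samples are nested or $\E U_*^4<\infty$. Random noise independent of the signal is covered by conditioning.

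\paragraph{PCA -- Symmetric square matrices.} Let $G(z)=\E\{(z-\Lambda)^{-1}\}$ and $\alpha_{\rm s}=1/G(b^+)$. For $\alpha>\alpha_{\rm s}$, define
\[
\theta=G^{-1}(1/\alpha)>b,\qquad \rho_\alpha=(-\alpha^2G'(\theta))^{-1/2},\qquad R=(\theta I-W)^{-1}.
\]
Let $u_\PCA$ be the unit principal eigenvector of $X$, with sign such that $u^{*\T}u_\PCA\ge0$. As in \cite{BGN11}, almost surely
\begin{equation}\label{eq:pca}
\lambda_1(X)\to\theta,\qquad\limsup_n\lambda_2(X)\le b,\qquad n^{-1/2}u^{*\T}u_\PCA\to\rho_\alpha .
\end{equation}
Appendix \ref{app:pca} checks this under our assumptions.

\paragraph{Rank-$1$ estimation -- Rectangular matrices.} In \eqref{eq:rect}, let $m\le n$ and $m/n\to\gamma\in(0,1]$. The matrix $W$ is deterministic, $b=\limsup_n\|W\|<\infty$, and the empirical law of its $m$ singular values converges to that of $\Lambda$. The signals $u^*$ and $v^*$ are independent, and each satisfies the assumptions above with its own prior.

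\paragraph{PCA -- Rectangular matrices.} Put $\varphi(z)=\E\{z/(z^2-\Lambda^2)\}$, $\bar\varphi(z)=\gamma\varphi(z)+(1-\gamma)/z$ and $D=\varphi\bar\varphi$. The signal is above the spectral threshold if $\alpha^2>\gamma/D(b^+)$, and we then set $\theta=D^{-1}(\gamma/\alpha^2)$. Let $(u_\PCA,v_\PCA)$ be the top pair of unit singular vectors, with $u^{*\T}u_\PCA\ge0$.

\section{PCA Initialization for Approximate Message Passing}

\subsection{Symmetric Square Matrices}

The algorithm starts from $u^1=\sqrt n\,u_\PCA$ and computes, for $t\ge1$,
\begin{equation}\label{eq:AMP}
f^t=Xu^t-\sum_{s=1}^t\hat B_{ts}u^s,\qquad u^{t+1}=\su_{t+1}(f^1,\dots,f^t)-\hat c^{\,t+1}.
\end{equation}
The $i$-th entry of $\su_{t+1}(f^1,\dots,f^t)$ is $\su_{t+1}(f^1_i,\dots,f^t_i,p_i)$. The optional labels $p_i$ are deterministic points of a fixed compact subset of a Euclidean space, and may depend on $n$. We assume that $\su_{t+1}$ and its gradient in $(f_1,\dots,f_t)$ are continuous, and that this gradient is bounded. The matrices $\hat B_{ts}$ and vectors $\hat c^{\,t}$ come from the following state evolution.

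Let $U^*\in\R^n$ be a fresh copy of the signal. The recursion defines scalars $\mu_t$ and $n\times n$ matrices $\Sigma_{st}$, and through them the vectors
\[
F^t=\mu_tU^*+Z^t .
\]
Here the $Z^t$ are centered, jointly Gaussian and independent of $U^*$, with $\E\{Z^sZ^{t\T}\}=\Sigma_{st}$. Start with
\begin{equation}\label{eq:SE1}
\mu_1=\alpha\rho_\alpha,\qquad H^1=\mu_1U^*,\qquad N_{11}=R,\qquad \sG=\cS(R).
\end{equation}
For $t\ge2$ and $s<t$, writing $F^{<t}=(F^1,\dots,F^{t-1})$, set
\begin{equation}\label{eq:SE2}
\begin{gathered}
c^t=\E\,\su_t(F^{<t}),\qquad U^t=\su_t(F^{<t})-c^t,\qquad\mu_t=\frac\alpha n\E\{U^{*\T}U^t\},\\
\Phi_{ts}=\diag\big(\E\,\partial_s\su_t(F^{<t})\big),\qquad H^t=U^t-\sum_{r<t}\Phi_{tr}Z^r,\\
N_{tt}=I,\qquad N_{ts}=\sum_{r=s}^{t-1}\Phi_{tr}M_{rs}.
\end{gathered}
\end{equation}
Then, for $t\ge1$ and $s\le t$, with $\Omega_{ab}=\Cov(H^a,H^b)$, set
\begin{equation}\label{eq:SE3}
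\begin{gathered}
B_{t1}=\cS(WN_{t1})\,\sG^{-1},\qquad B_{ts}=\cS(WN_{ts})\quad(s\ge2),\\
M_{ts}=WN_{ts}-\sum_{r=s}^tB_{tr}N_{rs},\qquad
\Sigma_{st}=\sum_{a\le s}\sum_{b\le t}M_{sa}\Omega_{ab}M_{tb}^\T .
\end{gathered}
\end{equation}
We use three versions of this recursion.
\begin{itemize}
\item The \emph{ideal} version is the one just written. We call the sequence $W$ \emph{regular} if the finitely many local parts required up to the time under study exist.
\item The \emph{thresholded} version has parameters $\tau>0$ and $L\ge1$, and is defined for every $W$. It replaces $\cS(A)$ in \eqref{eq:SE3} by $\cT(A)$, the matrix $\eta_\tau(A)$ with its singular values capped at $L$. For $\sG$ it takes $\eta_\tau(R)$ with its eigenvalues projected onto $[1/L,L]$.
\item The \emph{empirical} version is the thresholded one with $W,R,\alpha,\mu_1$ replaced by
\[
X,\qquad \hat R=(\lambda_1(X)I-X+u_\PCA u_\PCA^\T)^{-1},\qquad \frac{n}{\tr\hat R},\qquad\Big(\frac n{\tr\hat R^2}\Big)^{1/2}.
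\]
Expectations are taken with $X$ fixed. This version supplies $\hat B_{ts}$ and $\hat c^{\,t}$ in \eqref{eq:AMP}.
\end{itemize}

Fix $t\ge1$ and a continuous test function with $|\psi(y)|\le C(1+\|y\|^2)$. This includes all pseudo-Lipschitz functions of order $2$. With $F^s,U^s$ from the thresholded recursion, define
\begin{multline*}
\Err_n(\tau)=\frac1n\sum_{i=1}^n\Big[\psi(u^*_i,f_i^1,\dots,f_i^t,u_i^2,\dots,u_i^{t+1},p_i)\\
-\E\,\psi(U^*_i,F_i^1,\dots,F_i^t,U_i^2,\dots,U_i^{t+1},p_i)\Big].
\end{multline*}
The following is our main result. Section \ref{sec:sketch} outlines the proof, and Appendix \ref{app:sq} gives it in full.

\begin{theorem}\label{thm:square}
Consider the model \eqref{eq:square} under the assumptions of Section \ref{sec:prel}, with $\alpha>\alpha_{\rm s}$, and the algorithm \eqref{eq:AMP}. There is a constant $L_0$, depending only on $t,\theta,b,\sup_n\|W\|$ and the Lipschitz constants of the denoisers, such that the following hold for each $L\ge L_0$.
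\begin{enumerate}
\item[(i)] If $W$ is regular, then almost surely
\[
\lim_{k\to\infty}\limsup_{n\to\infty}|\Err_n(1/k)|=0 .
\]
The same is true with $F^s,U^s$ taken from the ideal recursion. Every subsequence of $W$ has a regular further subsequence.
\item[(ii)] Fix the eigenvalues $\lambda\in\R^n$ for each $n$, and let $W=O^\T\diag(\lambda)O$. For every $\eps>0$ there is a random threshold $\tau>0$, independent of the data, whose law has finite support and depends on neither $n$ nor $O$, such that
\[
\limsup_{n\to\infty}\ \sup_{O\ {\rm orthogonal}}\ \mathbb P\big(|\Err_n(\tau)|>\eps\big)\le\eps .
\]
\end{enumerate}
\end{theorem}

\paragraph{Assumptions of the theorem.} Regularity only asks that certain limits exist. Like convergence of the spectral law, it can always be arranged by passing to a subsequence. Part (ii) needs neither regularity nor subsequences.

The signal is centered, and $c^t$ is subtracted, because a deterministic matrix can act badly on a deterministic vector. For example, the Walsh--Hadamard matrix maps the all-ones vector onto a single coordinate. If the prior is symmetric and the denoisers are odd, then $c^t=0$. For rotationally invariant noise no centering is needed, and the signal may be deterministic (Corollary \ref{cor:scalar}).

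As in \cite{MV21}, the number of iterations is fixed and no rate is claimed. The law of $\tau$ in (ii) comes from a compactness argument and is not explicit.

\paragraph{How PCA initialization influences AMP.} The initialization enters the memory terms through the resolvent $N_{11}=R$ and its local part $\sG$. Since $WR=\theta R-I$, we may take $B_{11}=\theta I-\sG^{-1}$, so the first step produces $f^1\approx\sG^{-1}u^1$. The principal eigenvector mixes the signal entries through $\sG$, and this step undoes the mixing.

\paragraph{Choice of $\su_t(\cdot)$.} At coordinate $i$, the vector $(F^1_i,\dots,F^t_i)$ is a Gaussian observation of $U_i^*$ with covariance $((\Sigma_{rs})_{ii})_{r,s}$. This covariance can vary with $i$. Its ideal value may be placed in the label $p_i$, so the theorem covers the coordinatewise posterior mean whenever that function has the required smoothness.

\subsection{Rectangular Matrices}

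We run \eqref{eq:AMP} in dimension $m+n$, with $X$ and $W$ replaced by
\[
\bar X=\begin{pmatrix}0&X\\X^\T&0\end{pmatrix},\qquad\bar W=\begin{pmatrix}0&W\\W^\T&0\end{pmatrix},
\]
starting from $u^1=\sqrt m\,(u_\PCA,v_\PCA)$. The labels record the block of each coordinate, so the two signals can have different denoisers. In \eqref{eq:SE1}--\eqref{eq:SE3}, take $R=(\theta I-\bar W)^{-1}$. In $F^t$ and $H^1$, replace $\mu_tU^*$ by $(\mu_tU^*,\nu_tV^*)$, where $(U^*,V^*)$ is a fresh copy of the signals and
\begin{equation}\label{eq:rectmu}
\begin{gathered}
\mu_1=\sqrt{-2\bar\varphi(\theta)/D'(\theta)},\qquad\nu_1=\sqrt{-2\gamma\varphi(\theta)/D'(\theta)},\\
\mu_t=\frac\alpha m\E\{(0,V^*)^\T U^t\},\qquad\nu_t=\frac\alpha m\E\{(U^*,0)^\T U^t\}\qquad(t\ge2).
\end{gathered}
\end{equation}
The empirical recursion forms $\hat R$ from $\bar X$ and its unit principal eigenvector. It uses $\alpha,\mu_1,\nu_1$, or any almost surely consistent estimates of them.

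\begin{theorem}\label{thm:rect}
Consider the model \eqref{eq:rect} under the assumptions of Section \ref{sec:prel}, with $\alpha^2>\gamma/D(b^+)$. Define $\Err_n$ by averaging over the $m+n$ coordinates, with signal $(u^*,v^*)$. Then both parts of Theorem \ref{thm:square} hold. In part (ii), the supremum is over all $W$ with the given singular values.
\end{theorem}

The proof is in Appendix \ref{app:rect}.

\section{Examples}\label{sec:ex}

\paragraph{Scalar memory terms.} Call $W$ \emph{homogeneous} if $W^k-\E\{\Lambda^k\}I$ is flat for every $k\ge1$. Any symmetric orthogonal matrix whose entries tend to zero uniformly is homogeneous. So is, almost surely, a rotationally invariant matrix.

Take denoisers $\su_s(f^{s-1})$ without labels, and consider scalar variables
\[
F_s=\mu_sU_*+Z_s,\qquad U_1=F_1/\alpha,\qquad U_s=\su_s(F_{s-1})\quad(s\ge2),
\]
where $(Z_s)\sim\mathcal N(0,\sigma)$ is independent of $U_*$. Put $q=(\E\{U_rU_s\})_{r,s}$. Let $\phi$ be the matrix whose only non-zero entries are $\phi_{11}=1/\alpha$ and $\phi_{s,s-1}=\E\,\su_s'(F_{s-1})$. For a function $\Psi$ analytic near $\{0,1/\alpha\}^2$, write
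\[
\Psi\{q\}=\frac1{(2\pi{\rm i})^2}\oint\!\!\oint\Psi(x,y)\,(xI-\phi)^{-1}q\,(yI-\phi^\T)^{-1}dx\,dy,
\]
where each contour consists of small circles around $0$ and $1/\alpha$. The $R$-transform $\cR(x)=G^{-1}(x)-1/x$ is analytic near $[0,1/\alpha]$. Let $\cR^{[1]}(x,y)=(\cR(x)-\cR(y))/(x-y)$. Start from $\mu_1=\alpha\rho_\alpha$ and $\sigma_{11}=\alpha^2(1-\rho_\alpha^2)$, and continue by
\begin{equation}\label{eq:scalarSE}
\mu_s=\alpha\E\{U_*U_s\},\qquad\sigma=\cR^{[1]}\{q\}.
\end{equation}
This is a recursion because $\phi$ is lower triangular.

\begin{corollary}\label{cor:scalar}
Let $\alpha>\alpha_{\rm s}$. Run \eqref{eq:scalarAMP} from $u^1=\sqrt n\,u_\PCA$ with coefficients $({\sf b}_{ts})=\cR(\hat\phi)$, where $\hat\phi$ is $\phi$ with each $\E\,\su_s'(F_{s-1})$ replaced by $n^{-1}\sum_i\su_s'(f_i^{s-1})$. Assume one of the following.
\begin{enumerate}
\item[(a)] The model is as in Section \ref{sec:prel}, $W$ is homogeneous, and $\E U_s=0$ for all $s$.
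\item[(b)] $W=O^\T\diag(\lambda)O$, with $O$ Haar distributed and $\lambda$ as in Section \ref{sec:prel}. The signal is deterministic, and its empirical law converges in Wasserstein distance $W_2$ to that of $U_*$, where $\E U_*^2=1$ and $\E U_*$ is arbitrary.
\end{enumerate}
Then, almost surely, the empirical law of the rows of $(u^*,u^1,\dots,u^{t+1},f^1,\dots,f^t)$ converges in $W_2$ to the law of $(U_*,U_1,\dots,U_{t+1},F_1,\dots,F_t)$.
\end{corollary}

The proof is in Appendix \ref{app:scalar}. To compare with \cite{MV21}, suppose that the free cumulants of $\Lambda$ satisfy $\kappa_j\ge0$ for $j\ge2$. By Pringsheim's theorem, the series $\cR(x)=\sum_{j\ge0}\kappa_{j+1}x^j$ then has radius of convergence greater than $1/\alpha$. Hence
\[
\cR(\phi)=\sum_{j\ge0}\kappa_{j+1}\phi^j,\qquad\sigma=\sum_{j,k\ge0}\kappa_{j+k+2}\,\phi^jq\,(\phi^\T)^k .
\]
Row $s$ of $\phi^j$ vanishes outside column $\max(1,s-j)$, where it equals
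\[
\alpha^{-(j-s+1)_+}\prod_{i=\max(2,s+1-j)}^s\phi_{i,i-1}.
\]
These are therefore formulas (3.3) and (3.6) of \cite{MV21}, with the limiting cumulants in the memory coefficients.

\paragraph{Memory terms that cannot be diagonal.} Let $W=C\otimes{\sf H}$, where $C$ is a fixed symmetric matrix with $C^2$ not diagonal, and ${\sf H}$ is the orthogonal Walsh--Hadamard matrix. All entries of $W$ are $O(n^{-1/2})$, but $W^2=C^2\otimes I$. From $R=(\theta I+W)(\theta^2I-W^2)^{-1}$ we get
\[
\sG=\theta(\theta^2I-C^2)^{-1}\otimes I,\qquad B_{11}=\theta^{-1}C^2\otimes I,\qquad\Sigma_{11}=\mu_1^2\theta^{-2}C^2\otimes I .
\]
The PCA estimate satisfies $u^1\approx\mu_1Ru^*$. By the central limit theorem, $(Ru^*)_i$ is asymptotically $\sum_j\sG_{ij}u^*_j$ plus an independent Gaussian. For a positive fraction of the indices $i$, this sum involves signal entries other than $u_i^*$. If the prior is not Gaussian, Cram\'er's decomposition theorem shows that such a coordinate is not a multiple of $u_i^*$ plus independent Gaussian noise. A scalar or diagonal memory term at $t=1$ would only rescale it.

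\section{Proof Sketch: Symmetric Square Matrices}\label{sec:sketch}

We compare \eqref{eq:AMP} with an auxiliary iteration built from the ideal recursion:
\[
h^1=\mu_1u^*,\qquad z^t=\sum_{s\le t}M_{ts}h^s,\qquad h^t=\su_t\big((\mu_su^*+z^s)_{s<t}\big)-c^t-\sum_{s<t}\Phi_{ts}z^s .
\]
Under state evolution, the nonlinearities have mean zero and their $z$-derivatives have mean zero. The memory terms in \eqref{eq:SE3} are chosen so that every $M_{ts}$ is flat.

\paragraph{The auxiliary iteration.} After smoothing, the iterates are functions of a standard Gaussian vector that generates the signal. Their Jacobians are built from products in which flat matrices alternate with centered random diagonal matrices. Lemma \ref{lem:chain} shows that such products are flat. It follows that the Stein kernels concentrate, so pairs of coordinates are nearly Gaussian.

This determines $\Cov(h^a,h^b)$ only up to a flat error, which is not enough, since a product of flat matrices can have large entries. However, both $\Cov(h^a,h^b)$ and its prediction $\Omega_{ab}$ are asymptotically orthogonal to every flat matrix. The error is then orthogonal to itself, and so it is null (Proposition \ref{prop:core}).

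\paragraph{The true iteration.} The eigenvalue equation gives $u^1\approx Rh^1$, so no preliminary power iteration or cumulant series is needed. It remains to replace $\hat B_{ts}$ by $B_{ts}$. Closeness in $|\cdot|_2$ does not suffice, because the spike is itself null. Thresholding makes the random part of the error nearly sparse as well as null, and such an error has a vanishing effect on the iterates (Proposition \ref{prop:compare}). Part (ii) follows from part (i) by compactness.

{\small
\begin{thebibliography}{GJKP26}
\bibitem[BGN11]{BGN11} F. Benaych-Georges and R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. 227 (2011).
\bibitem[BGN12]{BGN12} F. Benaych-Georges and R. R. Nadakuditi, \emph{The singular values and vectors of low rank perturbations of large rectangular random matrices}, J. Multivariate Anal. 111 (2012).
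\bibitem[BHX23]{BHX23} Z. Bao, Q. Han and X. Xu, \emph{A leave-one-out approach to approximate message passing}, arXiv:2312.05911.
\bibitem[Cha09]{Cha09} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields 143 (2009).
\bibitem[CL21]{CL21} W.-K. Chen and W.-K. Lam, \emph{Universality of approximate message passing algorithms}, arXiv:2003.10431.
\bibitem[CLM25]{CLM25} H. Chen, S. Liu and J. Ma, \emph{Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models}, arXiv:2512.19334.
\bibitem[DLM24]{DLM24} R. Dudeja, S. Liu and J. Ma, \emph{Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise}, arXiv:2405.18081.
\bibitem[DLS22]{DLS22} R. Dudeja, Y. M. Lu and S. Sen, \emph{Universality of approximate message passing with semi-random matrices}, arXiv:2204.04281.
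\bibitem[DSL22]{DSL22} R. Dudeja, S. Sen and Y. M. Lu, \emph{Spectral universality of regularized linear regression with nearly deterministic sensing matrices}, arXiv:2208.02753.
\bibitem[Fan22]{Fan22} Z. Fan, \emph{Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist. 50 (2022).
\bibitem[GJKP26]{GJKP26} N. Gorini, C. Jones, D. Kunisky and L. Pesenti, \emph{Universality of first-order methods on random and deterministic matrices}, arXiv:2604.11729.
\bibitem[GSS23]{GSS23} S. Gufler, A. Schertzer and M. A. Schmidt, \emph{AMP algorithms and Stein's method: Understanding TAP equations with a new method}, arXiv:2311.11924.
\bibitem[LM24]{LM24} S. Liu and J. Ma, \emph{Unifying AMP algorithms for rotationally-invariant models}, preprint (2024).
\bibitem[MP17]{MP17} J. Ma and L. Ping, \emph{Orthogonal AMP}, IEEE Access 5 (2017).
\bibitem[MV21]{MV21} M. Mondelli and R. Venkataramanan, \emph{PCA initialization for approximate message passing in rotationally invariant models}, arXiv:2106.02356.
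\bibitem[MoV21]{MoV21} A. Montanari and R. Venkataramanan, \emph{Estimation of low-rank matrices via approximate message passing}, Ann. Statist. 49 (2021).
\bibitem[NP09]{NP09} I. Nourdin and G. Peccati, \emph{Stein's method on Wiener chaos}, Probab. Theory Related Fields 145 (2009).
\bibitem[Pis86]{Pis86} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206 (1986).
\bibitem[Tao07]{Tao07} T. Tao, \emph{Structure and randomness in combinatorics}, FOCS (2007).
\bibitem[WZF22]{WZF22} T. Wang, X. Zhong and Z. Fan, \emph{Universality of approximate message passing algorithms and tensor networks}, arXiv:2206.13037.
\bibitem[ZWF21]{ZWF21} X. Zhong, T. Wang and Z. Fan, \emph{Approximate message passing for orthogonally invariant ensembles: Multivariate non-linearities and spectral initialization}, arXiv:2110.02318.
\end{thebibliography}}

\appendix

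\section{Matrix Background}

\subsection{Flat and Local Matrices}

\begin{lemma}\label{lem:local}
Let $A$ be bounded and deterministic.
\begin{enumerate}
\item[(a)] The following are equivalent: $A$ is flat; $n^{-1}\sum_i|A_{i\pi(i)}|\to0$ for every sequence of permutations $\pi$; for every $\delta>0$, only $o(n)$ entries of $A$ exceed $\delta$ in modulus.
\item[(b)] Sums, products and transposes of local matrices are local. So is the inverse of a symmetric local matrix with spectrum in a fixed compact subset of $(0,\infty)$. If $S$ is local and $F$ is flat, then $SF$ and $FS$ are flat, and $\langle S,F\rangle\to0$.
\item[(c)] If $A$ has a local part $S$, then $\eta_\tau(A)\approx S$ as $\tau\to0$. In particular, $S$ is unique up to a null matrix.
\item[(d)] Along a subsequence, $A$ has a local part. Whenever a local part exists, it can be chosen in the convex set $\mathcal K=\{S:\|S\|\le\|A\|\}$. For symmetric $A$, the same holds with $\mathcal K$ the set of symmetric matrices with spectrum in $[\lambda_n(A),\lambda_1(A)]$.
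\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first property implies the second by H\"older's inequality. The entries above $\delta$ form a bipartite graph of degree at most $\|A\|^2/\delta^2$. By K\H{o}nig's theorem it is a union of boundedly many matchings, so the second property implies the third. The third implies the first, because
\[
|A|_4^4\le\delta^2\|A\|^2+\|A\|^4\,\#\{(i,j):|A_{ij}|>\delta\}/n .
\]

(b) Sparse matrices are closed under sums, products and transposes. For a product of local matrices, write $S_1S_2-S_1'S_2'=(S_1-S_1')S_2+S_1'(S_2-S_2')$, and choose the sparse approximation $S_1'$ before $S_2'$. The inverse is a uniform limit of polynomials.

By K\H{o}nig's theorem, a sparse $S'$ is a sum of boundedly many products of a bounded diagonal matrix and a permutation matrix. Thus $S'F$ is flat and $\langle S',F\rangle\to0$. Moreover, $|\langle S-S',F\rangle|\le C|S-S'|_2$, and $(S-S')F$ has at most $Cn|S-S'|_2^2/\delta^2$ entries above $\delta$. Letting $S'$ approach $S$ and using (a) proves the claims for $SF$ and $\langle S,F\rangle$. For $FS$, transpose.

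(c) Let $F=A-S$. For fixed $\tau$, the matrix $\eta_\tau(A)-\eta_\tau(S)$ has $O(n)$ non-zero entries, each bounded by the corresponding $|F_{ij}|$. It is null by Cauchy--Schwarz. If $S'$ has at most $d$ non-zero entries per row, then $|\eta_\tau(S)-S|_2\le|S-S'|_2+\tau\sqrt d$. Let $n\to\infty$, then $\tau\to0$, and then let $S'$ approach $S$.

(d) The measures $n^{-1}\sum_{i,j}A_{ij}^2\,\delta_{|A_{ij}|}$ have bounded mass and support. Pass to a subsequence on which they converge weakly to some $\nu$. Then
\[
\lim_n|\eta_\tau(A)-\eta_{\tau'}(A)|_2^2=\int_{a>0}\big((1-\tau/a)_+-(1-\tau'/a)_+\big)^2\,\nu(da).
\]
This tends to $0$ as $\tau,\tau'\to0$, by dominated convergence. Hence, if $\tau_n\to0$ slowly enough, $S^0=\eta_{\tau_n}(A)$ satisfies
\begin{equation}\label{eq:S0}
\eta_\tau(A)\approx S^0,\qquad\langle Y,A-S^0\rangle\to0\quad\text{for every local }Y.
\end{equation}
The second property holds because $A-S^0$ has entries of modulus at most $\tau_n$, and $|A-S^0|_2\le\|A\|$. If $A$ is already known to have a local part, let $S^0$ be that part instead. Then \eqref{eq:S0} holds by (b) and (c).

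Let $P$ be the projection onto $\mathcal K$ in the norm $|\cdot|_2$, and put $Y=\eta_\tau(A)-P\eta_\tau(A)$. The map $P$ clips singular values or eigenvalues. So, for fixed $\tau$, $Y$ is approximated in operator norm by polynomials of bounded degree in the sparse matrix $\eta_\tau(A)$ and its transpose. Thus $Y$ is local. Since $A\in\mathcal K$, we have $\langle Y,A-P\eta_\tau(A)\rangle\le0$, and therefore
\[
|Y|_2^2\le\langle Y,\eta_\tau(A)-A\rangle\le|Y|_2\,|\eta_\tau(A)-S^0|_2+o(1).
\]
Hence $Y\approx0$. As $P$ is $1$-Lipschitz, $S^0-PS^0$ is null. The matrix $PS^0\in\mathcal K$ is then local by \eqref{eq:S0}, and $A-PS^0$ is flat by (a).
\end{proof}

\subsection{The Principal Eigenvector}\label{app:pca}

By Hoeffding's inequality, empirical averages of bounded functions of the signal entries converge almost surely. Together with $|u^*|_2\to1$, this shows that $u^*$ is almost surely u.s.i. We may therefore truncate and recenter its entries and apply the Hanson--Wright inequality. This gives, for every bounded deterministic $A$,
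\begin{equation}\label{eq:quad}
n^{-1}u^{*\T}Au^*-n^{-1}\tr A\to0\quad\text{almost surely.}
\end{equation}
Consequently $Q(z)=n^{-1}u^{*\T}(zI-W)^{-1}u^*$ and its derivative converge to $G$ and $G'$, locally uniformly on $(b,\infty)$. A point $z>\lambda_1(W)$ is an eigenvalue of $X$ exactly when $\alpha Q(z)=1$, and $\lambda_2(X)\le\lambda_1(W)$ by interlacing. Hence $\lambda_1(X)\to\theta$. The eigenvector is proportional to $(\lambda_1(X)I-W)^{-1}u^*$, so its squared normalized overlap is $-Q^2/Q'$ evaluated at $\lambda_1(X)$. This proves \eqref{eq:pca}.

\section{Proof of Theorem \ref{thm:square}}\label{app:sq}

Appendix \ref{app:chain} controls products of flat and random diagonal matrices. Appendix \ref{app:core} uses this to prove state evolution for the auxiliary iteration. Appendix \ref{app:compare} transfers the result to the true AMP, and Appendix \ref{app:final} concludes.

\subsection{Products of Flat and Diagonal Matrices}\label{app:chain}

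Let $x,x'$ be independent standard Gaussian vectors of any dimension, and put $x^\beta=\beta x+\sqrt{1-\beta^2}\,x'$. For Lipschitz $C^1$ functions $g,\tilde g$, we use the standard facts \cite{Cha09,Pis86}
\begin{gather}
\Cov(g(x),\tilde g(x))=\int_0^1\E\{\nabla g(x^\beta)^\T\nabla\tilde g(x)\}\,d\beta,\label{eq:cov}\\
\E|g-\E g|^q\le C\,\E\|\nabla g\|^q\qquad(q=2,4),\label{eq:poin}
\end{gather}
where $C$ is universal. We also use Gaussian concentration for Lipschitz functions.

Call $D=\diag(d(x))$ \emph{smooth} if $d$ is $C^1$, and both its entries and the operator norm of its Jacobian $J_d$ are bounded uniformly in $x$ and $n$. A \emph{chain} is a product
\begin{equation}\label{eq:chain}
V=M_1D_1M_2\cdots D_{k-1}M_k,\qquad k\ge1,
\end{equation}
in which each $M_a$ is deterministic and flat, and each $D_a=\diag(d_a)$ is smooth with $\E D_a$ null. A random matrix $V$ is \emph{flat in mean} if $\E|V|_4^4\to0$.

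\begin{lemma}\label{lem:chain}
(a) Let $V$ have the form \eqref{eq:chain}, with any bounded deterministic $M_a$ and any smooth $D_a$. For $a<k$, write $V=P_aD_aQ_a$, where $P_a$ and $Q_a$ are the products to the left and right of $D_a$. Then
\[
\E|V-\E V|_4^4\le C\sum_a\E\min(|P_a|_4^4,|Q_a|_4^4).
\]
(b) Every chain is flat in mean.
\end{lemma}

\begin{proof}
(a) We have $\nabla V_{ij}=\sum_a\sum_l(P_a)_{il}(Q_a)_{lj}\nabla d_{a,l}$. Since each $J_{d_a}$ is bounded,
\[
\|\nabla V_{ij}\|^2\le C\sum_a\big[(P_a\circ P_a)(Q_a\circ Q_a)\big]_{ij}.
\]
By \eqref{eq:poin}, $\E|V-\E V|_4^4\le C\sum_a\E|(P_a\circ P_a)(Q_a\circ Q_a)|_2^2$. For any matrix $A$, $|A\circ A|_2^2=|A|_4^4$. Also $\|A\circ A\|\le\|A\|^2$, because the row and column sums of $A\circ A$ are at most $\|A\|^2$. Applying the operator norm bound to either factor gives (a).

(b) We induct on $k$; the case $k=1$ is trivial. Each $P_a$ is a shorter chain, so $V-\E V$ is flat in mean by (a). It remains to show that $\E V$ is null.

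Write $V=M_1D_1V'$, and $V'=P_a'D_aQ_a$ for $2\le a<k$. Applying \eqref{eq:cov} to $d_{1,i}$ and $V'_{ij}$ gives
\[
\E\{D_1V'\}=\E D_1\,\E V'+\sum_{a=2}^{k-1}\int_0^1\E\Big\{\Big(\big(J_{d_1}(x^\beta)J_{d_a}(x)^\T\big)\circ P_a'\Big)Q_a\Big\}d\beta .
\]
The first term is null. By $|A\circ B|_2\le\|A\||B|_4$, the $a$-th term has $|\cdot|_2$-norm at most $C\,\E|P_a'|_4$. This tends to zero because $P_a'$ is a shorter chain.
\end{proof}

\subsection{State Evolution for the Auxiliary Iteration}\label{app:core}

For each $n$, let $\xi_1,\dots,\xi_n\in\R^d$ be i.i.d.\ from a fixed law with finite second moment, and suppose that $\xi$ is almost surely u.s.i. Let $p_i$ be deterministic labels in a compact set. A function $\sh(\xi,z,p)$ is \emph{admissible} if $\sh$ and $\nabla_z\sh$ are continuous, $\nabla_z\sh$ is bounded, and $|\sh(\xi,0,p)|\le C(1+\|\xi\|)$. We write $\partial_s$ for the derivative in $z_s$.

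Given admissible $\sh_t$ and bounded deterministic $M_{ts}$, consider
\begin{equation}\label{eq:aux}
h^t_i=\sh_t(\xi_i,z_i^{<t},p_i),\qquad z^t=\sum_{s\le t}M_{ts}h^s .
\end{equation}
Its \emph{Gaussian model} is $H^t_i=\sh_t(\xi_i,Z_i^{<t},p_i)$. Here $Z$ is centered Gaussian and independent of $\xi$, with covariances $\Sigma_{st}$ obtained from $\Omega_{ab}=\Cov(H^a,H^b)$ as in \eqref{eq:SE3}.

These covariance matrices are bounded. Indeed, \eqref{eq:poin} controls the covariance of $H^t$ given $\xi$, and $\E\{H^t\mid\xi\}$ has independent entries. Therefore
\begin{equation}\label{eq:bdd}
\|\Omega_{tt}\|\le C\big(1+\max_{s<t}\|\Sigma_{ss}\|\big).
\end{equation}
We assume the centering conditions
\begin{equation}\label{eq:center}
\E H^t_i=0,\qquad\E\,\partial_s\sh_t(\xi_i,Z_i^{<t},p_i)=0\qquad(s<t,\ i\le n).
\end{equation}

\begin{lemma}\label{lem:Omega}
Fix $a,b\le t$, and let $s_{ij}=\sum_{r,s<t}|(\Sigma_{rs})_{ij}|$. There is a bounded non-decreasing function $w$, independent of $n$, with $w(0^+)=0$ and
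\begin{equation}\label{eq:Omega}
|(\Omega_{ab})_{ij}|\le s_{ij}\,w(s_{ij})\qquad(i\ne j).
\end{equation}
Consequently, $\Omega_{ab}$ is local.
\end{lemma}

\begin{proof}
Apply \eqref{eq:cov} given $\xi$, and use the independence of $\xi_i$ and $\xi_j$:
\[
(\Omega_{ab})_{ij}=\sum_{r,s}(\Sigma_{rs})_{ij}\int_0^1\E\{\partial_r\sh_a(\xi_i,Z_i^\beta,p_i)\,\partial_s\sh_b(\xi_j,Z_j,p_j)\}\,d\beta .
\]
Here $Z^\beta=\beta Z+\sqrt{1-\beta^2}Z'$, with $Z'$ an independent copy of $Z$. The expectation is a continuous function of the labels and of the covariance of $(Z_i^\beta,Z_j)$, which range over a compact set. By \eqref{eq:center}, it vanishes if the cross-covariance is replaced by zero. Uniform continuity gives \eqref{eq:Omega}.

Now keep only the diagonal of $\Omega_{ab}$ and the entries with $s_{ij}>\delta$. The result is sparse, and is within $Cw(\delta)$ of $\Omega_{ab}$ in $|\cdot|_2$.
\end{proof}

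\begin{proposition}\label{prop:core}
Suppose that all $M_{ts}$ are flat and that \eqref{eq:center} holds. For every $t$, each of the following holds almost surely.
\begin{enumerate}
\item[(a)] For continuous $\psi$ of at most quadratic growth,
\[
\frac1n\sum_i\big[\psi(\xi_i,z_i^{\le t},p_i)-\E\,\psi(\xi_i,Z_i^{\le t},p_i)\big]\to0 .
\]
\item[(b)] For bounded deterministic $A$, the vector $Ah^t$ is u.s.i.
\item[(c)] For a uniformly bounded deterministic family $A^\tau\approx0$, we have $A^\tau h^t\approx0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1--4 treat the \emph{smooth case}. There $\xi_i=x_i$ is a scalar standard Gaussian, and each $\sh_t$ is $C^2$ in $(x,z)$ with bounded first and second derivatives. Step 5 removes this restriction.

Put $y_i=(x_i,z_i^{\le t})$ and $Y_i=(x_i,Z_i^{\le t})$. We prove by induction on $t$ that, for every sequence of permutations $\pi$,
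\begin{equation}\label{eq:twosite}
\frac1n\sum_iW_2^2\big({\rm Law}(y_i,y_{\pi(i)}),{\rm Law}(Y_i,Y_{\pi(i)})\big)\to0 .
\end{equation}
This is trivial for $t=0$. Assume it for $t-1$.

\emph{Step 1: Stein kernels.} Let $D_{a0}$ and $D_{ar}$ be the diagonal matrices of the derivatives of $\sh_a$ in $x$ and in $z_r$, evaluated along \eqref{eq:aux}. The Jacobians in $x$ satisfy
\begin{equation}\label{eq:jac}
J_{h^a}=D_{a0}+\sum_{1\le r<a}D_{ar}J_{z^r},\qquad J_{z^s}=\sum_{a\le s}M_{sa}J_{h^a}.
\end{equation}
Hence they are bounded, and all these diagonal matrices are smooth. By \eqref{eq:poin}, the iterates have bounded covariance matrices, and their centered entries have bounded fourth moments.

Let $a,b\le t$. The functions $\sh_a$ and their derivatives are Lipschitz. So the induction hypothesis and \eqref{eq:center} show that $\E h^a$ and $\E D_{ar}$ are null for $r\ge1$. Thus $\E z^a$ is null. The induction hypothesis and Lemma \ref{lem:local}(a) also give
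\begin{equation}\label{eq:flatdiff}
\Cov(h^a,h^b)-\Omega_{ab}\ \text{ is flat.}
\end{equation}

Let $\mathcal V$ be the set of finite sums of vectors $Mh^b$, with $M$ deterministic and flat and $b\le t$. It contains $z^1,\dots,z^t$. For $v\in\mathcal V$, expanding \eqref{eq:jac} writes $J_v$ as a finite sum of terms $PD$, with $P$ a chain and $D$ smooth. For $v,\tilde v\in\mathcal V\cup\{x\}$, define
\[
K_{v\tilde v}=\int_0^1J_v(x^\beta)J_{\tilde v}(x)^\T d\beta,\qquad\text{so that}\qquad\E K_{v\tilde v}=\Cov(v,\tilde v).
\]
We have $K_{xx}=I$, and we claim that, for $v,\tilde v\in\mathcal V$,
\begin{equation}\label{eq:kernel}
K_{vx},\quad K_{xv}\quad\text{and}\quad K_{v\tilde v}-\E K_{v\tilde v}\quad\text{are flat in mean.}
\end{equation}
The first two claims follow from Lemma \ref{lem:chain}(b). For the third, the integrand is a sum of terms $P(x^\beta)D(x^\beta)\tilde D(x)\tilde P(x)^\T$. As a function of $(x,x')$, each term has the form \eqref{eq:chain}, with $D\tilde D$ as one diagonal factor. For every diagonal factor, the product to its left or the product to its right is a chain. Both parts of Lemma \ref{lem:chain} apply, uniformly in $\beta$, and Jensen's inequality gives \eqref{eq:kernel}.

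\emph{Step 2: covariances.} Let $M$ be any flat deterministic matrix, and set $v=Mh^b$. By \eqref{eq:cov} and \eqref{eq:jac},
\[
\langle M,\Cov(h^a,h^b)\rangle=\frac1n\tr\Cov(v,h^a)=\frac1n\E\tr(K_{vx}D_{a0})+\sum_{1\le r<a}\frac1n\E\tr(K_{vz^r}D_{ar}).
\]
For bounded diagonal $D$, we have $n^{-1}|\tr(KD)|\le C|K|_4$. So \eqref{eq:kernel} shows that the first term tends to zero. It also allows us to replace $K_{vz^r}$ by its mean in the other terms. These then tend to zero, because $\E D_{ar}$ is null.

We also have $\langle M,\Omega_{ab}\rangle\to0$, by Lemmas \ref{lem:Omega} and \ref{lem:local}(b). By \eqref{eq:flatdiff}, we may choose $M=\Cov(h^a,h^b)-\Omega_{ab}$. Subtracting the two limits gives $|M|_2^2\to0$. Hence
\begin{equation}\label{eq:covz}
\Cov(z^r,z^s)-\Sigma_{rs}\ \text{ is null for }r,s\le t .
\end{equation}

\emph{Step 3: Gaussian approximation.} Fix $\zeta\in\R^{2t+2}$. Let $g_i$ be the centered version of $\zeta^\T(y_i,y_{\pi(i)})$, and let $v_i$ be the variance of $\zeta^\T(Y_i,Y_{\pi(i)})$. The variable
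\[
T_i=\int_0^1\nabla g_i(x^\beta)^\T\nabla g_i(x)\,d\beta
\]
is a fixed linear combination of kernel entries with both indices in $\{i,\pi(i)\}$. The number $v_i$ is the same combination of the covariances of the Gaussian model. Thus \eqref{eq:kernel} and \eqref{eq:covz} give $n^{-1}\sum_i\E|T_i-v_i|\to0$.

By \eqref{eq:cov}, $\frac d{ds}\E e^{{\rm i}sg_i}=-s\,\E\{T_ie^{{\rm i}sg_i}\}$. Integrating the derivative of $e^{s^2v_i/2}\E e^{{\rm i}sg_i}$ over $[0,1]$ yields
\[
|\E e^{{\rm i}g_i}-e^{-v_i/2}|\le\E|T_i-v_i| .
\]
Define a metric on laws by integrating the modulus of the difference of their characteristic functions against a standard Gaussian $\zeta$. By dominated convergence, the average distance between the centered laws in \eqref{eq:twosite} tends to zero in this metric. These laws have bounded fourth moments, so they lie in a $W_2$-compact set. On that set the metric is $W_2$-continuous, and hence uniformly equivalent to $W_2$. Since the means are null, \eqref{eq:twosite} follows.

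\emph{Step 4: conclusion in the smooth case.} Let $v(x)\in\R^n$ have bounded Jacobian and null mean. The function $(n^{-1}\sum_i(|v_i|-\ell)_+^2)^{1/2}$ is $Cn^{-1/2}$-Lipschitz in $x$. By \eqref{eq:poin}, its mean is at most $C/\ell+o(1)$. Gaussian concentration and Borel--Cantelli show that $v$ is almost surely u.s.i. This proves (b).

Likewise, $|A^\tau h^t|_2$ is $Cn^{-1/2}$-Lipschitz, and $\E|A^\tau h^t|_2^2\le C|A^\tau|_2^2+o(1)$. This proves (c).

For bounded Lipschitz $\psi$, part (a) follows from concentration and \eqref{eq:twosite}. It extends to the stated class by truncation and uniform approximation on compact sets, since the iterates are u.s.i.

\emph{Step 5: smoothing.} On an enlarged probability space, write $\xi_i=\chi(x_i)$, with $\chi$ Borel and $x_1,\dots,x_n$ independent standard Gaussian scalars. Choose smooth compactly supported $\chi_\eps$ converging to $\chi$ in Gaussian $L^2$. Then $\chi_\eps(x)\approx\xi$ in mean square. This also holds almost surely: truncate the u.s.i.\ array $\xi$ and use Hoeffding's inequality.

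Multiply $\sh_t$ by a smooth cutoff in $(\xi,z)$ at scale $1/\eps$, and mollify in these variables at scale $\eps$. Call the result ${\sf g}_t^\eps$. Then ${\sf g}_t^\eps\to\sh_t$ and $\nabla_z{\sf g}_t^\eps\to\nabla_z\sh_t$ locally uniformly. The admissibility bounds hold uniformly in $\eps$, because the gradient of the cutoff is $O(\eps)$ and $\sh_t=O(1/\eps)$ on its support. Consider \eqref{eq:aux} with the same matrices and with nonlinearities
\[
{\sf g}_t^\eps(\chi_\eps(x_i),z_i^{<t},p_i)-a^\eps_{t,i}-\sum_{s<t}a^\eps_{ts,i}z_i^s .
\]
Choose the constants $a^\eps$ recursively so that \eqref{eq:center} holds in the Gaussian model of this iteration. They are bounded uniformly in $\eps,i,n$, by \eqref{eq:bdd}, and we include them in the labels. For each $\eps$, Steps 1--4 apply to this iteration.

We compare the two Gaussian models by induction on $t$. If $\Sigma^\eps_{rs}\approx\Sigma_{rs}$ for $r,s<t$, Lemma \ref{lem:aux}(b) couples the Gaussian vectors so that $Z^{\eps,<t}\approx Z^{<t}$ in mean square. Lemma \ref{lem:aux}(a) and \eqref{eq:center} give $a_t^\eps\approx0$ and $a^\eps_{ts}\approx0$, and then $H^{\eps,s}\approx H^s$ in mean square for $s\le t$. By Lemma \ref{lem:aux}(b), $\Omega^\eps\approx\Omega$, and so $\Sigma^\eps\approx\Sigma$ up to time $t$.

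We compare the iterates in the same order, along each sample path. Suppose $z^{\eps,<t}\approx z^{<t}$. Each smoothed iterate is u.s.i., so Lemma \ref{lem:aux}(a) gives $h^{\eps,t}\approx h^t$. Hence $z^{\eps,t}\approx z^t$.

Parts (a) and (b) now pass to the limit by Lemma \ref{lem:aux}(a). For (c), use $|A^\tau h^t|_2\le|A^\tau h^{\eps,t}|_2+C|h^t-h^{\eps,t}|_2$, and let $n\to\infty$, $\tau\to0$ and $\eps\to0$ in this order.
\end{proof}

\subsection{Comparison with the True AMP}\label{app:compare}

We use a setting wide enough for all three results of the paper. Let $\xi$ and $p$ be as in Appendix \ref{app:core}, and let the denoisers be admissible functions of $(\xi_i,f_i^{<t},p_i)$. Let $E\in\R^{n\times k}$ have centered rows ${\sf e}(\xi_i,p_i)$, where ${\sf e}$ is continuous and of at most linear growth. Let $\Theta$ be a fixed symmetric $k\times k$ matrix.

Let $W$ be symmetric, bounded and deterministic, with $b=\limsup_n\lambda_1(W)$. Let $X$ be symmetric, with a principal eigenvector $u^1$ for which $|u^1|_2$ is bounded. Assume that, almost surely,
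\begin{equation}\label{eq:hyp}
\begin{gathered}
\|X-W-n^{-1}E\Theta E^\T\|\to0,\qquad n^{-1}\Theta E^\T u^1\to\mu_1,\\
\lambda_1(X)\to\theta>b\ge\limsup_n\lambda_2(X),
\end{gathered}
\end{equation}
for deterministic $\theta$ and $\mu_1\in\R^k$. In the recursions, replace $\mu_tU^*$ by $E\mu_t$, and set $\mu_t=n^{-1}\Theta\,\E\{E^\T U^t\}$ for $t\ge2$. The empirical recursion may use any almost surely consistent estimates of $\Theta$ and $\mu_1$.

Choose $L_0$ so that, in the ideal recursion up to time $t$, all $\|WN_{rs}\|$ are at most $L_0$ and the spectrum of $R$ lies in $[1/L_0,L_0]$. By Lemma \ref{lem:local}(d) and induction, $L_0$ need depend only on the quantities listed in Theorem \ref{thm:square}.

\begin{proposition}\label{prop:compare}
If \eqref{eq:hyp} holds, $W$ is regular and $L\ge L_0$, then the limits in Theorem \ref{thm:square}(i) hold.
\end{proposition}

\begin{proof}
Here $\approx$ refers to $n\to\infty$ followed by $\tau\to0$ through the reciprocals of the integers. Unmarked quantities are ideal. A superscript $\tau$ marks the thresholded recursion, and a hat marks the empirical one.

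\emph{Step 1: the auxiliary iterates.} By Lemma \ref{lem:local}(b), each $B_{ts}$ is local. We show by induction on $t$ that $M_{ts}$ is flat. For $s<r\le t$, the matrix $N_{rs}$ is flat by \eqref{eq:SE2}, and so is $B_{tr}N_{rs}$. Next, $B_{ts}N_{ss}-\cS(WN_{ts})$ vanishes for $s\ge2$, and equals the flat matrix $B_{t1}(R-\sG)$ for $s=1$. So $M_{ts}$ differs from $WN_{ts}-\cS(WN_{ts})$ by a flat matrix, and is flat.

Define $h^1=E\mu_1$, $\tilde u^1=Rh^1$, and
\begin{gather*}
z^t=\sum_{s\le t}M_{ts}h^s,\qquad\tilde f^t=E\mu_t+z^t\qquad(t\ge1),\\
\tilde u^t=\su_t(\tilde f^{<t})-c^t,\qquad h^t=\tilde u^t-\sum_{s<t}\Phi_{ts}z^s\qquad(t\ge2).
\end{gather*}
Add the bounded quantities $\mu_s$, $c^t_i$ and $(\Phi_{ts})_{ii}$ to the labels. This is then an iteration of the form \eqref{eq:aux}. Its Gaussian model is the ideal state evolution, and \eqref{eq:center} holds by construction. So Proposition \ref{prop:core} applies. The definitions of $N_{ts}$ and $M_{ts}$ give the exact identities
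\begin{equation}\label{eq:exact}
\tilde u^t=\sum_{s\le t}N_{ts}h^s,\qquad\tilde f^t=E\mu_t+W\tilde u^t-\sum_{s\le t}B_{ts}\tilde u^s .
\end{equation}

\emph{Step 2: the three recursions agree.} By \eqref{eq:hyp}, $\hat R$ is almost surely bounded. Both $X-W$ and $\hat R^{-1}-R^{-1}$ are bounded matrices of bounded rank, up to $o(1)$ in operator norm. Hence $X-W$ and $\hat R-R$ are null.

The clipping and \eqref{eq:bdd} bound all matrices in the three recursions, uniformly in $\tau$. The map $\cT$ is $1$-Lipschitz in $|\cdot|_2$, since it composes $\eta_\tau$ with the projection onto a convex set. If $\|\cS(A)\|\le L$, then for any $A'$,
\[
|\cT(A')-\cS(A)|_2\le|A'-A|_2+|\eta_\tau(A)-\cS(A)|_2 .
\]
The last term vanishes in the double limit, by Lemma \ref{lem:local}(c). The same statements hold for the map that defines $\sG$.

Sums, products of bounded matrices, and inverses of matrices with spectrum in $[1/L,L]$ all preserve $\approx$. By Lemma \ref{lem:aux}, so does the passage from $(\mu_s,\Sigma_{rs})_{r,s<t}$ to $c^t,\mu_t,\Phi_{ts}$ and $(\Omega_{ab})_{a,b\le t}$. Induction on $t$ now gives two conclusions for each parameter $A$ of the recursion:
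\begin{equation}\label{eq:three}
A^\tau\approx A,\qquad\text{and}\qquad\hat A-A^\tau\text{ is almost surely null for each fixed }\tau .
\end{equation}
For $\mu_t$, the Euclidean norm replaces $|\cdot|_2$.

\emph{Step 3: the memory terms.} We claim that, almost surely,
\begin{equation}\label{eq:memory}
(\hat B_{ts}-B_{ts})\tilde u^s\approx0 .
\end{equation}
The matrices $B^\tau_{ts}-B_{ts}$ are deterministic. So $(B^\tau_{ts}-B_{ts})\tilde u^s\approx0$ by \eqref{eq:exact}, \eqref{eq:three} and Proposition \ref{prop:core}(c).

Now fix $\tau$ and $\delta>0$. Capping singular values is the map $A\mapsto A\,g(A^\T A)$, with the continuous function $g(y)=\min(1,L/\sqrt y)$. The inverse of $\sG^\tau$ is a fixed continuous function of $\eta_\tau(R)$. So $B^\tau_{ts}$ is within $\delta$, in operator norm, of a fixed polynomial in $\eta_\tau(WN^\tau_{ts})$, its transpose, and $\eta_\tau(R)$. The \emph{same} polynomial can be chosen to approximate $\hat B_{ts}$ when evaluated at the empirical versions of these matrices.

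All these arguments are sparse, and corresponding arguments differ by null matrices, by \eqref{eq:three}. Hence $\hat B_{ts}-B_{ts}^\tau$ is within $2\delta$, in operator norm, of a matrix $S$ that is sparse and null. If $S$ has at most $d$ non-zero entries per row, then for any $y$ and $\ell$,
\[
|Sy|_2\le\ell\sqrt d\,|S|_2+\|S\|\Big(\frac1n\sum_i(|y_i|-\ell)_+^2\Big)^{1/2}.
\]
Thus $Sy$ is null whenever $y$ is u.s.i. This applies to $y=\tilde u^s$, by \eqref{eq:exact} and Proposition \ref{prop:core}(b). Since $\delta$ is arbitrary, $(\hat B_{ts}-B^\tau_{ts})\tilde u^s$ is null. This proves \eqref{eq:memory}.

\emph{Step 4: the iterates.} We show by induction that $u^t\approx\tilde u^t$ and $f^t\approx\tilde f^t$ almost surely. By \eqref{eq:hyp}, $(X-W)u^1\approx E\mu_1$. The eigenvalue equation then gives
\[
u^1=(\lambda_1(X)I-W)^{-1}(X-W)u^1\approx RE\mu_1=\tilde u^1 .
\]
For $t\ge2$, the induction hypothesis, the Lipschitz property of $\su_t$ and $\hat c^{\,t}\approx c^t$ give $u^t\approx\tilde u^t$. By Proposition \ref{prop:core}(a), $n^{-1}\Theta E^\T\tilde u^t-\mu_t\to0$, so again $(X-W)u^t\approx E\mu_t$. In both cases, \eqref{eq:memory}, the bound $\|\hat B_{ts}\|\le L^2$ and \eqref{eq:exact} yield
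\[
f^t=Xu^t-\sum_{s\le t}\hat B_{ts}u^s\approx E\mu_t+W\tilde u^t-\sum_{s\le t}B_{ts}\tilde u^s=\tilde f^t .
\]

Lemma \ref{lem:aux}(a) lets us replace the true iterates by the auxiliary ones inside $\psi$. Proposition \ref{prop:core}(a) then gives the limit with the ideal state evolution. By \eqref{eq:three} and Lemma \ref{lem:aux}, the ideal and thresholded expectations of $\psi$ agree in the double limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:square}}\label{app:final}

(i) Take $E=\xi=u^*$ and $\Theta=\alpha$. Then \eqref{eq:hyp} follows from \eqref{eq:pca}. Since $\hat R-R$ is bounded and null, $n^{-1}\tr\hat R\to1/\alpha$ and $n^{-1}\tr\hat R^2\to-G'(\theta)=\mu_1^{-2}$. The estimates of $\alpha$ and $\mu_1$ are thus consistent, and Proposition \ref{prop:compare} applies. To find a regular subsequence, apply Lemma \ref{lem:local}(d) each time the recursion requires a local part.

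(ii) Let $e_{n,O}\in[0,1]^{\mathbb N}$ have $k$-th coordinate $\mathbb P(|\Err_n(1/k)|>\eps)$. Let $\mathcal C$ be the set of all limits, in the product topology, of sequences $e_{n_j,O_j}$ with $n_j\to\infty$. This set is compact. Any such sequence has a regular subsequence, and $L_0$ does not depend on $O$. So part (i) gives $\lim_ke(k)=0$ for every $e\in\mathcal C$.

The coordinate maps $e\mapsto e(k)$ are continuous and uniformly bounded on $\mathcal C$, and converge pointwise to zero. By dominated convergence, they converge weakly to zero in $C(\mathcal C)$. Mazur's lemma provides a finite convex combination with $\sum_kw_ke(k)\le\eps$ for all $e\in\mathcal C$. Take $\tau=1/k$ with probability $w_k$. If the bound in (ii) failed, a convergent subsequence of the $e_{n,O}$ would produce a point of $\mathcal C$ that violates this inequality. \qed

\section{Proof of Theorem \ref{thm:rect}}\label{app:rect}

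Let $E$ have columns $(u^*,0)$ and $(0,v^*)$, and let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\bar X=\bar W+\frac\alpha mEJE^\T$. This fits Appendix \ref{app:compare} in dimension $m+n$, with $\Theta=\alpha(1+1/\gamma)J$. Indeed, let $\xi_i$ contain one sample from each prior, and let the block label select the relevant one. The unused samples are taken from two fresh i.i.d.\ sequences.

It remains to verify \eqref{eq:hyp}. The argument for \eqref{eq:quad} gives, almost surely,
\[
Q(z):=m^{-1}E^\T(zI-\bar W)^{-1}E\to\diag(\varphi(z),\bar\varphi(z)/\gamma),
\]
locally uniformly on $(b,\infty)$, together with the derivatives. A point $z>\lambda_1(\bar W)$ is an eigenvalue of $\bar X$ exactly when $\det(I-\alpha JQ(z))=0$. This determinant converges to $1-\alpha^2D(z)/\gamma$, which changes sign at $\theta$. The perturbation has one positive eigenvalue, so $\lambda_2(\bar X)\le\lambda_1(\bar W)$. Hence $\lambda_1(\bar X)\to\theta$.

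Put $a=\frac\alpha mJE^\T u^1$, so that $u^1=(\lambda_1(\bar X)I-\bar W)^{-1}Ea$. Since $\|u^1\|^2=2m$, we have, at $z=\lambda_1(\bar X)$,
\[
a=\alpha JQ(z)a,\qquad-a^\T Q'(z)a=2,\qquad a_2\ge0 .
\]
Any limit point of the bounded vector $a$ therefore satisfies $a_2=\alpha\varphi a_1\ge0$ and $\varphi'a_1^2+\bar\varphi'a_2^2/\gamma=-2$, with all functions evaluated at $\theta$. Using $\alpha^2\varphi\bar\varphi=\gamma$, the unique solution is $(\mu_1,\nu_1)$ from \eqref{eq:rectmu}. Thus \eqref{eq:hyp} holds. Proposition \ref{prop:compare} and the arguments of Appendix \ref{app:final} finish the proof. \qed

\section{Proof of Corollary \ref{cor:scalar}}\label{app:scalar}

\emph{Step 1: the ideal recursion is scalar.} Let $W$ be homogeneous. By polynomial approximation, $g(W)$ has local part $\E\{g(\Lambda)\}I$ for every $g$ continuous on $[-\sup_n\|W\|,(b+\theta)/2]$. We use these scalar representatives, so $\sG=I/\alpha$. Multiply $N_{t1}$ and $M_{t1}$ by $\alpha$, and divide $H^1$ by $\alpha$. This leaves $B$ and $\Sigma$ unchanged, and now $B_{ts}=\cS(WN_{ts})$ for all $s$.

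We claim that we can take $B_{ts}=\bar{\sf b}_{ts}I$, that $\Sigma_{st}-\sigma_{st}I$ is flat, and that, up to null errors,
\[
N_{ts}={\sf n}_{ts}(W),\qquad M_{ts}={\sf m}_{ts}(W),\qquad\Phi_{ts}=\phi_{ts}I,\qquad\Omega_{ab}=\omega_{ab}I,
\]
for suitable scalars and continuous functions. Suppose this holds before time $t$. For $r,s<t$, the diagonal of $\Sigma_{rs}-\sigma_{rs}I$ is null. By Lemma \ref{lem:aux}(a), $\mu_t$ converges, and $c^t$, $\Phi_{ts}$ and the diagonal of $\Omega_{ab}$ are constant up to null errors. The off-diagonal part of $\Omega_{ab}$ is null, by \eqref{eq:Omega} and Lemma \ref{lem:local}(a). The remaining claims follow from \eqref{eq:SE2}--\eqref{eq:SE3}.

The lower triangular matrices ${\sf n},{\sf m},\bar{\sf b}$ are determined, row by row, by ${\sf n}_{11}(\lambda)=\alpha/(\theta-\lambda)$ and
\begin{equation}\label{eq:matrixrec}
{\sf n}=I+\phi\,{\sf m},\qquad\bar{\sf b}=\E\{\Lambda{\sf n}(\Lambda)\},\qquad{\sf m}(\lambda)=(\lambda I-\bar{\sf b}){\sf n}(\lambda),
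\end{equation}
where the first equation is used only in rows $t\ge2$. Moreover, $\sigma=\E\{{\sf m}(\Lambda)\,\omega\,{\sf m}(\Lambda)^\T\}$.

\emph{Step 2: solving the recursion.} Define
\[
n_\lambda(x)=\frac1{1+x\cR(x)-x\lambda}=\frac1{x(G^{-1}(x)-\lambda)},\qquad m_\lambda(x)=(\lambda-\cR(x))\,n_\lambda(x).
\]
These functions are analytic near $0$ and $1/\alpha$. They satisfy $n_\lambda=1+xm_\lambda$ and $\E n_\Lambda=1$. Hence $\E m_\Lambda=0$ and $\E\{\Lambda n_\Lambda\}=\cR$. So $n_\lambda(\phi)$, $m_\lambda(\phi)$ and $\cR(\phi)$ solve \eqref{eq:matrixrec} with the required initial value. By uniqueness, $\bar{\sf b}=\cR(\phi)$.

Let $\Psi(x,y)=\E\{m_\Lambda(x)m_\Lambda(y)\}$, so that $\sigma=\Psi\{\omega\}$. By partial fractions,
\[
1+xy\Psi=\E\{n_\Lambda(x)n_\Lambda(y)\}=\frac{x-y}{xy\,(G^{-1}(y)-G^{-1}(x))}=\frac1{1-xy\cR^{[1]}}.
\]
Thus $\Psi=\cR^{[1]}\cdot(1+xy\Psi)$. The scalar variables satisfy $U=H+\phi Z$, and $\E\{HZ^\T\}=0$ by Gaussian integration by parts. Therefore $q=\omega+\phi\sigma\phi^\T=(1+xy\Psi)\{\omega\}$.

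The map $\Psi\mapsto\Psi\{\cdot\}$ is the functional calculus of two commuting operators, left multiplication by $\phi$ and right multiplication by $\phi^\T$. It is multiplicative, so $\sigma=\cR^{[1]}\{q\}$. Also $\sigma_{11}=\rho_\alpha^2\alpha^2(\E\,{\sf n}_{11}(\Lambda)^2-1)=\alpha^2(1-\rho_\alpha^2)$. By induction on $t$, the scalar recursion is \eqref{eq:scalarSE}, and $c^t$ is null because $\E U_t=0$.

\emph{Step 3: case (a).} Repeat Step 4 in the proof of Proposition \ref{prop:compare}, now without a threshold. If the iterates before time $t$ obey state evolution, the first $t$ rows of $\hat\phi$ converge to those of $\phi$. Then ${\sf b}_{ts}\to\bar{\sf b}_{ts}$, which replaces \eqref{eq:memory}. Omitting the null vector $c^t$ has no effect. Finally, $\bar{\sf b}_{11}=\theta-\alpha$ and \eqref{eq:exact} give $\tilde f^1=\alpha\tilde u^1$, which accounts for the coordinate $u^1$. This proves (a). The argument also allows denoisers that depend on $\xi_i$.

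\emph{Step 4: case (b).} First suppose that the Haar matrices for different $n$ are independent. Independently of them, take an i.i.d.\ sequence $\xi_i=(\zeta_i,s_i)$, where $\zeta_i$ has the law of $U_*$ and $s_i$ is an independent uniform sign. Let $\Pi$ be a permutation matrix that arranges $u^*$ in the same order as $\zeta=(\zeta_1,\dots,\zeta_n)$. Then $|\Pi u^*-\zeta|_2$ is the $W_2$ distance between the two empirical laws, so it tends to zero almost surely.

Put $V=\diag(s)\Pi$. By invariance, the sequence $W'=VWV^\T$ has the law of the sequence $W$ and is independent of $\xi$. It is almost surely homogeneous. Indeed, by polarization, each entry of $W'^k$ is a combination of quadratic forms in uniformly random unit vectors. Concentration on the sphere and a union bound give
\[
\max_{i,j}\big|(W'^k)_{ij}-\delta_{ij}\E\Lambda^k\big|\to0\quad\text{almost surely.}
\]

Condition on $W'$, and let $E_i=s_i\zeta_i$. The matrix $VXV^\T$ equals $W'+\frac\alpha nEE^\T$ up to $o(1)$ in operator norm. So \eqref{eq:hyp} holds, by \eqref{eq:pca} and the stability of an isolated eigenpair. The vectors $Vu^t,Vf^t$ solve \eqref{eq:scalarAMP} for this matrix, with the same coefficients and with denoisers $s_i\su_t(s_if)$. These are admissible once $s$ is clipped to $[-1,1]$.

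Their scalar state evolution variables have the joint law of $s$ times the variables in \eqref{eq:scalarSE}, with $s$ an independent sign. This follows by induction, since multiplication by $s$ leaves $\mu,\phi,q$ unchanged, and $sZ$ is again a Gaussian vector independent of $(U_*,s)$. In particular, all these variables are centered. Steps 1--3 apply, and undoing the signs and the permutation gives the claim.

Finally, fix a tolerance, and consider the events that the $W_2$ distance in dimension $n$ exceeds it. They are independent, and almost surely only finitely many occur. By the second Borel--Cantelli lemma, their probabilities are summable. The convergence therefore holds for any joint law of the Haar matrices across dimensions. \qed

\section{An Auxiliary Lemma}

\begin{lemma}\label{lem:aux}
(a) Let $y^\eps\approx y$ be arrays with rows in a fixed closed set, and suppose that $y$, or each $y^\eps$, is u.s.i. Then $y$ is u.s.i. If $g^\eps\to g$ locally uniformly, $g$ is continuous and $|g^\eps(\cdot)|\le C(1+\|\cdot\|)$, then $g^\eps(y^\eps)\approx g(y)$. If $\psi$ is continuous with at most quadratic growth, then
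\[
\lim_\eps\limsup_n\frac1n\sum_i|\psi(y_i^\eps)-\psi(y_i)|=0 .
\]
The same statements hold for random arrays when every average over $i$ includes an expectation.

(b) Consider random arrays whose covariance matrices are uniformly bounded. If $H^\eps\approx H$ in mean square, then $\Cov(H^\eps)\approx\Cov(H)$. If $Z^\eps$ and $Z$ are centered Gaussian with $\Cov(Z^\eps)\approx\Cov(Z)$, they can be coupled so that $Z^\eps\approx Z$ in mean square.
\end{lemma}

When we apply (a), bounded parameters such as labels are treated as further coordinates of $y$.

\begin{proof}
(a) The map $y\mapsto(n^{-1}\sum_i(\|y_i\|-\ell)_+^2)^{1/2}$ is $1$-Lipschitz in $|\cdot|_2$, so $y$ is u.s.i. Fix $\ell$ and $\delta\le1$. Consider first the indices with $\|y_i\|\le\ell$ and $\|y_i^\eps-y_i\|\le\delta$. Their contribution is controlled by uniform continuity and uniform convergence on a compact set. The other indices contribute, to the average of $|g^\eps(y_i^\eps)-g(y_i)|^2$ or of $|\psi(y_i^\eps)-\psi(y_i)|$, at most
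\[
\frac Cn\sum_i(1+\|y_i\|^2)\mathbf 1\{\|y_i\|>\ell\}+C(1+\ell^2)\delta^{-2}|y^\eps-y|_2^2 .
\]
Let $n\to\infty$, $\eps\to0$, $\delta\to0$ and $\ell\to\infty$, in this order.

(b) Cauchy--Schwarz, applied row by row, gives $\|\Cov(V,H)\|_F^2\le\|\Cov(H)\|\,\E\|V\|^2$. Apply this to both terms of
\[
\Cov(H^\eps)-\Cov(H)=\Cov(H^\eps-H,H^\eps)+\Cov(H,H^\eps-H).
\]
For the second claim, apply the square roots of the two covariance matrices to one standard Gaussian vector. For positive semidefinite $N\times N$ matrices, the Powers--St{\o}rmer inequality gives $\|A^{1/2}-B^{1/2}\|_F^2\le\tr|A-B|\le\sqrt N\|A-B\|_F$. This proves the claim.
\end{proof}

\end{document}
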